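# On the length of the strings in the algorithm of successive minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** — *The exchange algorithm of Laurent and Carasso replaces the Haar condition by a string of nested sub-problems. We study the greatest length of such a string in Chebyshev approximation, which we call the depth of the approximating space. Every n-dimensional space of real-analytic functions on a connected open set of $\mathbf R^d$, $d\ge2$, has depth at least $(n/19)^{1/3}-1$, and in the plane there are such spaces of depth at most $\lceil\sqrt n\,\rceil$. The depth is computed exactly for polynomial spaces with a convex lower set of exponents and for polynomials on spheres. For fixed $d\ge2$, it is of order $\sqrt n$ for almost every polynomial perturbation of a smooth basis.*

In 1978, Laurent and Carasso [1] freed the exchange algorithm of Cheney and Goldstein [2] from the Haar condition. Following Töpfer [3], they replace the usual reference of $n+1$ points by a *string* of minimal supports, each of which defines a sub-problem. The number of terms is the depth of the recursion, and it fixes the size of the linear system solved at each iteration. The only bound given in [1] is the dimension. It corresponds to the $2n$ points of Steinitz's theorem (*see* Reay [4]).

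We ask how long the strings become in several variables, and how short a good choice of the approximating space can keep them. Let $\delta(G)$ be the greatest number of terms in a string of the $n$-dimensional space $G$, not counting terms that merely prescribe an interpolation. The answers are as follows.

- For polynomials of degree at most $k$, on an open set of $\mathbf R^d$ or of the sphere $S^d$, we have $\delta=\binom{k+d-1}{d-1}$. On $S^2$ this is $\sqrt n$. There is also an exact formula for convex lower sets of exponents (§ 2).
- For fixed $d\ge2$, almost every polynomial perturbation of a smooth basis gives a depth of order $\sqrt n$. In the plane, no small continuous perturbation lowers the depth of the polynomials of degree at most $k$ (§ 3).
- For **every** real-analytic space on a connected open set of $\mathbf R^d$, $d\ge2$, we have $n\le19(\delta+1)^3$ (§ 5). This is the main result.

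For all these spaces there is an approximation problem on a finite subset of the domain for which every run of the algorithm ends with $\delta$ terms (§ 1.4).

The main result is a quantitative form of the theorem of Mairhuber [5] and Curtis [6], which says that one term does not suffice. The closest results we know concern $k$-regular maps [7, 8, 9]. They hold for continuous spaces and produce one dependent set, whose size is a fixed fraction of $n$. Applied repeatedly in quotients, they give a number of terms of order $\log n$. We obtain a power of $n$, under the assumption of analyticity. The best exponent in the plane, which lies between $1/3$ and $1/2$, is not determined here.

Several tools are borrowed. Multiplication by a linear form is the usual device for Hilbert functions of finite sets [10], and the Clifford matrices of § 2.3 are those of the factorization of quadrics [11]. Spaces of lowest-order terms are used in interpolation by de Boor and Ron [12]. The transversality condition of § 4.3 is an analogue of the injectivity of the Petri map, which Eisenbud and Harris [13] also verify by degeneration.

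## 1. STRINGS AND DEPTH

### 1.1. The approximation problem

Let $G$ be an $n$-dimensional space of real functions on a set $Q$, and let the components of $u:Q\to\mathbf R^n$ form a basis of $G$. The uniform approximation of a function $\varphi$ from $G$ is problem (P) of [1], without constraints. The indices are the pairs $(q,\sigma)\in Q\times\{-1,1\}$. Such a pair has the *node* $q$ and the vector $\sigma u(q)$.

A finite set of indices is a *minimal convex support* of a subspace $V$ if its vectors satisfy, modulo $V$, exactly one linear relation up to a factor, and this relation has positive coefficients. A *regular string* is a sequence $A_1,\dots,A_r$ such that:

- $A_i$ is a minimal convex support of $V_{i-1}$ with at least two elements;
- $V_i$ is spanned by $V_{i-1}$ and the vectors of $A_i$, with $V_0=0$ and $V_r=\mathbf R^n$.

The *solution* of the string is the unique $g\in G$ for which $\sigma(g(q)-\varphi(q))$ is constant on each term. The algorithm stops at a regular string whose solution is optimal to within a prescribed $\varepsilon>0$ [1, § 7.2].

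### 1.2. Depth

No vector of $A_i$ lies in $V_{i-1}$, so different terms have no common node. A term with a repeated node is a pair $\{(q,1),(q,-1)\}$, and it only prescribes $g(q)=\varphi(q)$. The other terms are called *proper*. Since $\dim V_i-\dim V_{i-1}=|A_i|-1$, a regular string with $m$ proper terms has $n+m$ nodes.

The *depth* $\delta(G)$ is the greatest number of proper terms in a regular string. A Haar space has depth at most 1.

### 1.3. Triangular systems

A *relation* is a finitely supported function $\rho$ on $Q$ such that $\rho[g]:=\sum_q\rho(q)g(q)=0$ for all $g\in G$. A *triangular system* of length $m$ consists of relations $\rho_1,\dots,\rho_m$ and functions $g_1,\dots,g_m\in G$ such that $g_i$ vanishes on the support of $\rho_j$ for $j<i$, but not identically on that of $\rho_i$.

A *contraction* of $G$ is the subspace of functions vanishing at finitely many points that impose independent conditions on $G$.

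**LEMMA:**

(a) *$\delta(G)\ge m$ if and only if there is a triangular system of length $m$.*

(b) *The depth does not increase on passing to a contraction or to a subset of $Q$.*

(c) *If each nonzero element of $G$ is nonzero at infinitely many points, some regular string has $\delta(G)$ terms, all proper.*

*Proof:* (a) The $i$-th proper term of a string gives a relation $\rho_i$, carried by this term and the preceding ones, and nonzero at each node of this term. Choose two of these nodes, $p_i$ and $q_i$. The vectors of the term other than that of $q_i$ are independent modulo the preceding terms. Hence some $g_i\in G$ vanishes on the preceding terms, and on this term except at $p_i,q_i$, with

$$\rho_i(p_i)g_i(p_i)=1=-\rho_i(q_i)g_i(q_i).\tag{1}$$

Conversely, given a triangular system, let $F_i$ be spanned by the $u(q)$ for $q$ in the supports of $\rho_1,\dots,\rho_i$. These spaces increase strictly. If $F_{i-1}\subset V\subsetneq F_i$, then $\rho_i$ gives a dependence between nonzero classes modulo $V$. A minimal dependent subset, with suitable signs, is a proper term. We reach $F_1,\dots,F_m$ in turn in this way, and complete the string by pairs.

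(b) A relation of a contraction becomes a relation of $G$ after adding masses at the contracted points, where the $g_i$ vanish. The case of a subset is immediate from (a).

(c) If $F_m\ne\mathbf R^n$, some $g\neq0$ vanishes on all the supports. Any $n+1$ points where $g\ne0$ carry a nonzero relation, which lengthens the system. So a longest system needs no completion by pairs. ∎

### 1.4. The algorithm cannot avoid long strings

**PROPOSITION:** *Let $Z$ be the set of nodes of a regular string with $m$ terms, all proper. There exist $\varphi:Z\to\mathbf R$ and $\varepsilon>0$ such that every run of the algorithm approximating $\varphi$ on $Z$ with accuracy $\varepsilon$ ends with a string of $m$ terms.*

*Proof:* There are finitely many regular strings on $Z$, so it suffices to consider those whose solution is exactly optimal.

Say that the nodes of the $j$-th given term have *level* $j$, and let $\sigma(q)$ be their signs. Put $\xi_0=\theta^{m+1-j}$ on level $j$, with $\theta>0$ small, and $\varphi=\sigma(1-\xi_0)$. For $g\in G$ we have $\varphi-g=\sigma(1-\xi)$, where $\xi=\xi_0+\sigma g$.

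If $g$ is optimal, comparison with $0$ gives $\xi\ge0$. Adding large multiples of earlier relations, we find for each $j$ a relation that has the sign $\sigma$ on the levels $\le j$ and vanishes elsewhere. It gives

$$0\le\xi\le C\theta^{m+1-j}\quad\text{on level }j,$$

with $C$ independent of $\theta$.

Let $g$ be optimal and be the solution of a regular string. Since $\xi<1$, all terms are proper. On each term $\xi$ is constant, and the signs are $\sigma$ or $-\sigma$.

Suppose that $g$ vanishes on the terms preceding a given one. The relation of this term shows that its constant $\xi$ is a weighted mean of $\xi_0$ over the term. The weights are bounded below independently of $\theta$. If $j$ is the highest level met, this mean is at least a constant times $\theta^{m+1-j}$, so for small $\theta$ no lower level is met. Thus the term lies in one level, and $g$ vanishes on it. By induction this holds for every term.

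If the string has $m'$ terms and misses $r$ levels, then $m'\ge m-r$. Counting nodes gives $n+m'\le n+m-2r$. Hence $r=0$ and $m'=m$. ∎

## 2. EXACT VALUES OF THE DEPTH

### 2.1. An upper bound

For a function $\Gamma$ on $Q$ with values in the real $N\times N$ matrices, put

$$e(\Gamma)=\dim\,(G^N+\Gamma G^N)/G^N .$$

**LEMMA:** *If $\Gamma(p)-\Gamma(q)$ is invertible for all distinct nodes $p,q$ of a regular string, this string has at most $e(\Gamma)/N$ proper terms.*

*Proof:* Take $\rho_i,g_i$ as in (1), and consider the linear map of $(\mathbf R^N)^m$ into itself

$$(v_i)_i\longmapsto\Big(\rho_j\Big[\Gamma\sum_ig_iv_i\Big]\Big)_j .$$

It factors through $(G^N+\Gamma G^N)/G^N$. It is block triangular, with diagonal blocks $\Gamma(p_i)-\Gamma(q_i)$. Hence $Nm\le e(\Gamma)$. ∎

### 2.2. Polynomials on a domain

Let $\Lambda\subset\mathbf N^d$ be a finite *lower set*, so that $a\le a'\in\Lambda$ implies $a\in\Lambda$. It is *convex* if it contains all the integer points of its convex hull. Let $P_\Lambda$ be spanned by the $x^a$, $a\in\Lambda$, and put

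$$\partial\Lambda=\{a\in\Lambda\mid a+e_i\notin\Lambda\text{ for some }i\}.$$

**THEOREM:** *If $\Lambda$ is a convex lower set and $Q\subset\mathbf R^d$ has an interior point, then $\delta(P_\Lambda)=|\partial\Lambda|$.*

For the space $P_k$ of total degree at most $k$ this is $\binom{k+d-1}{d-1}$. For degree at most $k$ in each variable it is $(k+1)^d-k^d$.

*Proof:* Given a string, take for $\Gamma$ a linear form separating its nodes. Then $\Gamma x^a\in P_\Lambda$ for $a\in\Lambda\setminus\partial\Lambda$, so $e(\Gamma)\le|\partial\Lambda|$.

For the converse, an affine change of variable (translation and dilation) lets us assume that $Q$ contains the integer points used below. We number the elements of $\partial\Lambda$ successively. Let $S$ be the set of those of least degree among the elements not yet numbered. The polytope $\operatorname{conv}S+\operatorname{conv}\{e_1,\dots,e_d\}$ is not contained in $\operatorname{conv}\Lambda$, so it has a vertex $a_j'\notin\Lambda$.

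A vertex of a sum of polytopes has a unique decomposition, say $a_j'=a_j+e_i$ with $a_j\in S$. Thus $a_j$ is the only unnumbered element below $a_j'$, since one of higher degree would equal $a'_j$. We give it the number $j$.

Let $\rho_j$ be the mixed finite difference of order $a_j'$ at the origin. It is a relation, with support $\{q\in\mathbf N^d\mid q\le a_j'\}$. The product of binomial coefficients $g_j(x)=\binom{x}{a_j}$ belongs to $P_\Lambda$, and it is nonzero at $q\in\mathbf N^d$ exactly when $q\ge a_j$. These form a triangular system. ∎

### 2.3. Polynomials on a sphere

**THEOREM:** *On a non-empty open subset of $S^d$, the restrictions of the polynomials of degree at most $k$ form a space of depth $\binom{k+d-1}{d-1}$.*

*Proof:* Put $m=\binom{k+d-1}{d-1}$. The projection on $d-1$ of the coordinates $x_0,\dots,x_d$ has infinite fibres over an open set of $\mathbf R^{d-1}$. Choose there $m$ points unisolvent for degree $k$. Their Lagrange polynomials, with one nonzero relation on each fibre, form a triangular system.

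For the upper bound, take real $N\times N$ matrices $E_0,\dots,E_d$ that anticommute and have square $I$. The regular representation of the Clifford algebra provides them. Put $\Gamma(x)=\sum x_iE_i$. Then $\Gamma^2=I$ on the sphere, and $(\Gamma(p)-\Gamma(q))^2=|p-q|^2I$.

Repeated use of $x_0I=\Gamma E_0-\sum_{i\ge1}x_iE_iE_0$ writes each vector polynomial of degree at most $k$ as

$$F=\Gamma F_1+F_2+F_3,$$

where $F_1,F_2$ have degree less than $k$ and $F_3$ is homogeneous of degree $k$ in $x_1,\dots,x_d$. On the sphere, $\Gamma F\equiv\Gamma F_3$ modulo $G^N$. Hence $e(\Gamma)\le Nm$. ∎

For $d=2$ the dimension is $(k+1)^2$ and the depth is $k+1$. By stereographic projection and contraction, *every planar domain carries, for each $n$, an $n$-dimensional analytic space of depth at most $\lceil\sqrt n\,\rceil$.*

## 3. STABLE STRINGS

### 3.1. Definition

A space $G$ of continuous functions on an open set of the plane is *$m$-stable* if, on some compact subset, every $n$-tuple of continuous functions uniformly close enough to a basis of $G$ spans a space of depth at least $m$.

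The notion is invariant under changes of coordinates. We use two rules, limits of spaces being taken in the sense of locally uniform convergence of bases to a basis.

- If $G_t$ tends to an $m$-stable space, then $G_t$ is eventually $m$-stable.
- If a contraction of $G$ is $m$-stable, so is $G$.

The second follows from Lemma 1.3(b), because nearby spaces have nearby contractions at the same points.

### 3.2. A criterion

Let $G$ be of class $C^1$, and let $X$ be a unisolvent set with Lagrange functions $L_q$. Take distinct points $p_1,\dots,p_m$ in $X$ and $z_1,\dots,z_m$ outside $X$. Put

$$g_i=L_{p_i},\qquad M_{ij}=g_i(z_j),\qquad \rho_j[f]=f(z_j)-\sum_{q\in X}L_q(z_j)f(q).$$

If one of the $n+m$ points, $q$, moves with velocity $v$, differentiation of the interpolation conditions gives

$$\dot M_{ij}=\rho_j(q)\,\partial_vg_i(q).\tag{2}$$

**LEMMA:** *Suppose that $M_{ij}=0$ for $j<i$, that $M_{ii}\ne0$ for all $i$, and that $(M_{ij})_{j<i}$ is a submersion as a function of the points. Then $G$ is $m$-stable.*

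*Proof:* The first two conditions say that the $\rho_j,g_i$ form a triangular system. On a local section of the submersion, $(M_{ij})_{j<i}$ is the identity map of a small ball. After a small uniform perturbation of the basis, this map still has a zero by Brouwer's theorem. The set $X$ remains unisolvent and the $M_{ii}$ remain nonzero. ∎

### 3.3. Polynomials in the plane

**THEOREM:** *In two variables, $P_k$ is $(k+1)$-stable.*

*Proof:* We use the indices $0,\dots,k$. Take

$$X=\{q\in\mathbf N^2\mid |q|\le k\},\qquad p_i=(i,k-i),\qquad z_j=(j,k+1-j).$$

Then $g_i=\binom xi\binom y{k-i}$, and $\rho_j$ is the finite difference supported by $\{q\le z_j\}$. We have $M_{ij}\ne0$ exactly when $i\in\{j-1,j\}$.

For $j'<i'$, move the point $(j',k-i')$ horizontally. By (2), the derivative of $M_{ij}$ is zero unless $j'\le j$ and $i'\le i$. For $(i',j')=(i,j)$ it is nonzero, because $j$ is a simple root of $\binom xi$. The Jacobian matrix is therefore triangular and invertible. ∎

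### 3.4. Generic spaces

**THEOREM:** *Let $Q\subset\mathbf R^d$ be open and non-empty, $d\ge2$, and let $u:Q\to\mathbf R^n$ be of class $C^\infty$. For almost every polynomial map $p$ of degree at most $2n$, the components of $u+p$ span a space $G$ with*

$$\sqrt{2n}-\tfrac32<\delta(G)\le\sqrt{2dn}+2d+1 .$$

*Proof:* Consider a regular string with $m$ proper terms, and remove one node from each of these. The remaining vectors form a basis. Each removed vector lies in the span of a prescribed part of this basis, and these spans have distinct codimensions. The values at the nodes thus lie in one of finitely many submanifolds of codimension at least $\binom m2$.

Evaluation at $n+m\le2n$ distinct nodes is a submersion in $p$, and the nodes depend on $d(n+m)$ parameters. If $\binom m2>d(n+m)$, the maps $p$ admitting such a string therefore form a null set. This gives the upper bound.

Let $k$ be the greatest integer with $\binom{k+2}2\le n$, and restrict $G$ to a plane disc in $Q$. For almost every $p$, the Taylor map $G\to P_k$ at the centre is onto. Contract at points unisolvent for its kernel. The contraction is mapped isomorphically onto $P_k$, and it tends to $P_k$ under magnification about the centre. By § 3.3, $\delta(G)\ge k+1>\sqrt{2n}-\frac32$. ∎

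## 4. GRADED SPACES OF POLYNOMIALS

The last argument gives little when the functions satisfy a differential equation of low order, as harmonic functions do. This section treats the limits of such spaces. We fix an integer $m\ge2$ and put $s=6m^2$.

### 4.1. Weights and limits

For $\gamma>0$, give $x^ay^b$ the *weight* $a+\gamma b$, and put $\tau_t(x,y)=(tx,t^\gamma y)$. "Homogeneous" and "graded" refer to this weight.

For a finite-dimensional space $G$ of analytic germs at the origin, let $\operatorname{in}_\gamma G$ be spanned by the parts of lowest weight of its nonzero elements. A basis adapted to the filtration by weight shows that $\operatorname{in}_\gamma G$ has the dimension of $G$ and is the limit of $G\circ\tau_t$ as $t\to0$. So $G$ is $m$-stable if $\operatorname{in}_\gamma G$ is.

For a finite-dimensional graded space $H$, let $H_{\le w}$ be the part of weight at most $w$. Then

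$$H_{\le w}\text{ is a limit of contractions of }H.\tag{3}$$

To see this, take points $z_l$ unisolvent for the part of weight greater than $w$. Let $f\in H$ be homogeneous of weight $v\le w$, and let $\tilde f$ be its interpolant from that part. The function

$$f-t^v\,\tilde f\circ\tau_t^{-1}\tag{4}$$

vanishes at the $\tau_tz_l$, and it tends to $f$ as $t\to\infty$.

We call $H$ *$\gamma$-admissible* if it is finite-dimensional, graded, closed under $\partial_x$ and $\partial_y$, and **not** $m$-stable. By (3) and § 3.3,

$$\text{a 1-admissible space does not contain all the forms of degree }m-1.\tag{5}$$

### 4.2. Multiple factors

**LEMMA:** *Let $H$ be $\gamma$-admissible, with $\gamma\le1$.*

(a) *If $\gamma=1$, there are at most $m-1$ non-proportional complex linear forms $\ell$ such that $\ell^{m-1}$ divides a nonzero form of $H_{\mathbf C}$.*

(b) *If $h\in H$ is homogeneous and nonzero, $h(x,1)$ has at most one complex root of multiplicity at least $m-1$. If $\gamma<1$, such a root is $0$.*

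*Proof:* (a) Write the form as $\ell^\mu B$, with $\ell\nmid B$. Differentiating $\deg B$ times along $\ker\ell$ shows that $\ell^\mu$, hence $\ell^{m-1}$, belongs to $H_{\mathbf C}$. Any $m$ such powers span the forms of degree $m-1$, contrary to (5).

(b) Let $\gamma=1$, and suppose there are two such roots, one being $c$. Use the coordinates $\ell=x-cy$ and $y$. The term of $h$ of lowest order in $\ell$ is a multiple of $\ell^\mu y^\nu$, with $\mu,\nu\ge m-1$. The derivatives $\partial_\ell^{\mu-i}\partial_y^{\nu-j}h$, $i+j=m-1$, then give a triangular basis of the forms of degree $m-1$, contrary to (5).

Let $\gamma<1$, and let $c\ne0$ be a root of multiplicity $\mu\ge m-1$. At the point $(ct,t^\gamma)$, $t>0$, the Taylor part of lowest degree of $h$ is a nonzero multiple of $(x-c\gamma^{-1}t^{1-\gamma}y)^\mu$. By Taylor's formula, $H_{\mathbf C}$ is invariant under translations. All these powers thus belong to $(\operatorname{in}_1H)_{\mathbf C}$. Since $\operatorname{in}_1H$ is 1-admissible, this contradicts (a). ∎

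### 4.3. Relations carried by a line

Let $H$ be $\gamma$-admissible, and let $H^0$ be the space of elements of $H_{\mathbf C}$ vanishing on the axis $y=0$. The *trace* of $f\in H^0$ is $f^*(x)=\partial_yf(x,0)$. A subspace of $H^0$ with basis $f_1,\dots,f_i$ is *free* if

$$\sum_jR_jf_j^*=0,\quad R_j\in\mathbf C[x],\quad\deg R_j<m,$$

implies that all the $R_j$ are zero. Contractions of subspaces of $H^0$ may be taken at complex points.

**LEMMA:** *$H^0$ has no free contraction of dimension $m$.*

*Proof:* Suppose it has one. The tuples of points defining such a contraction form a Zariski open set, so one of them, $Y$, is real. Let $K$ be the space of real elements of the corresponding contraction.

Since $H$ is closed under $\partial_x$, its restrictions to the axis are the polynomials of degree less than some $r$. Since it is closed under $\partial_y$, all traces have degree less than $r$.

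Choose $r+m$ points of the axis, with nodal polynomial $\omega$, and call the last $m$ of them $z_1,\dots,z_m$. Let $X$ consist of the first $r$, of $Y$, and of points $p_1,\dots,p_m$ unisolvent for $K$. Then $X$ is unisolvent for $H$. In the notation of § 3.2, the $g_i$ are a basis of $K$ and $M=0$. The $\rho_j$ are a basis of the relations carried by the $r+m$ points of the axis. These relations are the functions $R/\omega'$ with $\deg R<m$.

Move these $r+m$ points vertically. By (2), a linear dependence between the differentials of the $m^2$ entries of $M$ gives polynomials $R_i$ of degree less than $m$, not all zero, such that $\sum R_ig_i^*$ vanishes at the $r+m$ points. This sum has degree at most $r+m-2$, so it is zero, which contradicts freeness.

Hence $M$ is a submersion. At a nearby configuration it is still a submersion and equals $\epsilon I$ with $\epsilon\ne0$. By § 3.2, $H$ is $m$-stable, a contradiction. ∎

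### 4.4. Powers of a linear form

**PROPOSITION:** *Let $H$ be $\gamma$-admissible, with $\gamma\le1$, and let $w_0\ge0$ be an integer. Suppose that:*

- *no nonzero homogeneous element of $H$ of weight at least $w_0$ is divisible by $y^m$;*
- *some nonzero homogeneous element of $H$ has weight at least $w_0+s$.*

*Then $(x-cy)^a\in H$ for some integer $a\in[w_0,w_0+s]$ and some real $c$. If $\gamma<1$, then $c=0$. If $\gamma=1$, one can take $a,c$ so that all the forms of degree $a$ in $H$ are divisible by $x-cy$.*

*Proof:* We suppose the conclusion false and construct a free contraction of dimension $m$.

*First part: choice of intervals.* Let $\beta(w)$ be the greatest order in $y$ of a nonzero homogeneous element of weight at least $w$. On $[w_0,w_0+s]$ this function is non-increasing, with values in $\{0,\dots,m-1\}$. Divide this interval into $2m$ intervals of length $3m$. The function $\beta$ is constant on at least $m$ of them.

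Fix one of these, $[w,w+3m]$, and let $b$ be the value of $\beta$ on it. Take a homogeneous element of order $b$ and weight at least $w+3m$. After normalization, its $x$-derivatives give homogeneous elements

$$h_a=\frac{x^ay^b}{a!}+O(y^{b+1}),\qquad\partial_xh_a=h_{a-1}\qquad(a\le w+2m).$$

By the definition of $\beta$, every homogeneous element divisible by $y^b$ and of weight in $[w,\,w+2m+\gamma b]$ is a multiple of some $h_a$. Put $\pi_a(x)=h_a(x,1)$, so that $\pi_a'=\pi_{a-1}$.

*Second part: choice of a root.* Take first $a=w+2m$.

Suppose $b=0$. If $\gamma<1$, then $\partial_yh_a$ has non-integer weight, so it is divisible by $y$ and must vanish. Thus $x^a\in H$. If $\gamma=1$, the parts of $H$ of degrees $a-1$ and $a$ have dimension one. The two derivatives of $h_a$ are then proportional, and $h_a$ is a multiple of some $(x-cy)^a$. In both cases the conclusion holds. Hence $b\ge1$.

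Suppose that $\pi_a$ has a single root $c$. This root is real, and it is zero if $\gamma<1$, by § 4.2. Then $h_a=y^b(x-cy)^a/a!$. Its derivatives of order $b$ span the polynomials $y^j(x-cy)^{a-j}$, $0\le j\le b$. For $\gamma=1$ these span the whole part of degree $a$, whose dimension is at most $b+1$. The conclusion holds again.

The convex hull of the roots of $\pi_{w+2m}$ therefore has at least two vertices. By § 4.2, one of them, $c$, is a root of multiplicity $\mu<m-1$. By the Gauss–Lucas theorem, the roots of the $\mu$-th derivative lie in this hull with $c$ removed. That set is convex, so it contains the roots of all further derivatives. From now on put $a=w+2m-\mu+1$. Then

$$w+m<a\le w+2m,\qquad\pi_a(c)=0,\qquad\pi_{a'}(c)\ne0\quad(a'<a).\tag{6}$$

*Third part: a limit with a gap.* Put

$$h=h_a,\qquad e=\partial_y^{b-1}h,\qquad w'=a+\gamma-m,\qquad w''=a+\gamma b.$$

We have $w<w'<w''<w+3m$. Let $W$ be the part of $H^0$ with weights in $(w',w'']$. It contains $h$ and $e$, and the trace of $e$ is a nonzero multiple of $x^a$.

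We claim that, for small $\epsilon>0$, the only elements of $W$ vanishing on the complex zero set of $F=h+\epsilon e$ are the multiples of $F$. Otherwise, along a sequence $\epsilon\to0$, there are such elements of norm one in a fixed complement of $h$ in $W$. Let $f\ne0$ be a limit of them.

For fixed $x\ne0$, the polynomial $F(x,\cdot)$ has $b$ distinct zeros tending to $0$. One is $y=0$. For $b\ge2$ the others solve $h/e=-\epsilon$, where $h/e$ has order exactly $b-1$ at $y=0$. It follows that $y^b$ divides $f$, so $f$ is a combination of the $h_{a'}$ with $a'\le a$.

By Hurwitz's theorem in the variable $x$, each point $(ct,t^\gamma)$, $t>0$, is a limit of zeros of $F$. Thus $f$ vanishes at these points, and each homogeneous part of $f$ vanishes at $(c,1)$. By (6), $f$ is a multiple of $h$. This contradiction proves the claim.

Fix such an $\epsilon$, and choose $\dim W-1$ zeros $z_l$ of $F$ imposing independent conditions on $W$. Contract $H^0_{\le w''}$ at the points $\tau_tz_l$, and let $t\to\infty$. The contraction contains $t^{a+\gamma}F\circ\tau_t^{-1}$, which tends to a nonzero multiple of $e$. For each homogeneous $f\in H^0_{\le w'}$ it also contains the function (4), with an interpolant $\tilde f\in W$, and this tends to $f$. Comparing dimensions, we obtain:

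$$H^0_{\le w'}\oplus\mathbf Ce\ \text{ is a limit of contractions of }H^0_{\le w''}.\tag{7}$$

*Fourth part: induction.* The property of having a free contraction of dimension $i$ is open among the subspaces of $H^0$ of a given dimension. It passes from a contraction of a space to the space itself. It therefore also passes from a limit of contractions to the space.

Suppose that $H^0_{\le w'}$ has a free contraction $K$ of dimension $i$. The same points give the contraction $K\oplus\mathbf C(e+f)$ of $H^0_{\le w'}\oplus\mathbf Ce$, for some $f\in H^0_{\le w'}$. The traces of $H^0_{\le w'}$ have degree at most $a-m$, and the trace of $e+f$ has degree $a$. So this contraction is free.

By (7) and (3), $H^0_{\le v}$ has a free contraction of dimension $i+1$ for every $v\ge w''$. Starting from $i=0$ and using $m$ of the intervals in increasing order, we contradict Lemma 4.3. ∎

### 4.5. Equal weights

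**COROLLARY:** *Let $H$ be 1-admissible. Up to a factor, there is at most one real linear form $\ell\neq0$ with $\ell^s\in H$. If $\dim H>2ms$, there is one.*

*Proof:* By § 4.2(a) we can choose linear coordinates in which $y^{m-1}$ divides no nonzero form of $H$. Each homogeneous part then has dimension less than $m$.

If some $\ell^s$ belongs to $H$, apply § 4.4 with $w_0=0$. For every such $\ell$ we have $\ell^a\in H$, so $\ell$ is proportional to $x-cy$.

If $\dim H>2ms$, there is a nonzero form of degree at least $2s$. Apply § 4.4 with $w_0=s$ and differentiate. ∎

## 5. THE DEPTH OF AN ANALYTIC SPACE

### 5.1. An auxiliary result

Let $G$ be analytic on a connected open set of the plane. For a finite set $I$ of multi-indices, let $r_I(q)$ be the rank of $g\mapsto(\partial^\alpha g(q))_{\alpha\in I}$. Each $r_I$ takes its maximum on a dense open set.

**LEMMA:** *Suppose that $r_I$ is maximal at the point $o$ for every set of the form $I=\{\alpha\mid\text{weight}(\alpha)<w\}$. Then $\operatorname{in}_\gamma G$, formed at $o$, is closed under $\partial_x$ and $\partial_y$.*

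*Proof:* Let $g\in G$ have a lowest part $h$ of weight $w$ at $o$. The rank being locally constant, $g$ extends to an analytic family $g_q\in G$ with $\partial^\alpha g_q(q)=0$ for all $\alpha$ of weight less than $w$.

Differentiate with respect to $q$ in the direction of $x$, at $q=o$. The element $-\dot g\in G$ has the same Taylor terms of weight less than $w$ as $\partial_xg$. So $\partial_xh$, if nonzero, is its lowest part. The same argument applies to $y$. ∎

### 5.2. The lower bound

**THEOREM:** *Let $G$ be an $n$-dimensional space of real-analytic functions on a connected open set of $\mathbf R^d$, $d\ge2$. Then*

$$n\le19\,(\delta(G)+1)^3 .$$

*Proof:* Unisolvent $n$-tuples are dense. Take one close to $n$ distinct points of a small plane disc in the domain. It lies on a polynomial graph close to this disc, and $G$ has dimension $n$ on the graph. We may therefore assume $d=2$.

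Put $m=\delta(G)+1\ge2$ and $s=6m^2$, and suppose that $n>19m^3$. The space $G$ is not $m$-stable on any open set, so none of the spaces $\operatorname{in}_\gamma G$ is $m$-stable.

*First part: choice of coordinates.* For $\gamma=1$, the hypothesis of § 5.1 holds on a non-empty open set. Indeed the rank reaches $n$ at a finite order, so only finitely many conditions are involved locally. At each point $q$ of this set, $\operatorname{in}_1G$ is 1-admissible, and its part of degree $s$ varies analytically with $q$. Since $n>2ms$, § 4.5 gives a unique direction $\ell_q$ such that $\ell_q^s$ belongs to this part.

The direction $\ell_q$ is analytic on a smaller open set. To see this, let $\Phi(q,\theta)$ be the squared distance from $(x\cos\theta+y\sin\theta)^s$ to the part of degree $s$. This function is analytic. It has a single zero in $\theta$ modulo $\pi$, which is thus continuous in $q$. Near a point where the order $\mu$ of this zero is least, the order is constant. The implicit function theorem then applies to $\partial_\theta^{\mu-1}\Phi$.

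Straighten the line field $\ker\ell_q$. We obtain analytic coordinates on a rectangle such that $x^s\in\operatorname{in}_1G$ at every point. By Baire's theorem we can place the origin at a point where all the $r_I$, in these coordinates, are maximal. At this origin, $\operatorname{in}_\gamma G$ is $\gamma$-admissible for every $\gamma>0$.

If $\operatorname{in}_\gamma G$ is spanned by monomials, it is also 1-admissible. By § 4.5,

$$\text{it does not then contain both }x^s\text{ and }y^s.\tag{8}$$

*Second part: variation of the weight.* Let $J$ be the set of $\gamma\in(0,1]$ such that $x^s\in\operatorname{in}_\gamma G$. It contains 1. It is relatively open, because an element whose lowest part is $x^s$ keeps this lowest part for nearby weights. To prove that $J=(0,1]$, it remains to show that $(\gamma,1]\subset J$, with $0<\gamma<1$, implies $\gamma\in J$.

Put $H=\operatorname{in}_\gamma G$. Choose a homogeneous basis of $H$ whose monomials of least degree in $y$ are distinct, and let $\Lambda$ be the set of their $n$ exponents. For $\gamma'$ slightly greater than $\gamma$ we have $\operatorname{in}_{\gamma'}G=P_\Lambda$. So $\Lambda$ is a lower set containing $(s,0)$. It omits $(0,s)$ by (8), and it omits some exponent of degree $m-1$ by (5).

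Consequently each $(a,b)\in\Lambda$ with $b\ge m$ satisfies $a<m$ and $b<s$. There are at most $ms=6m^3$ such exponents, and their weights are less than $s+m$. More than $13m^3$ exponents thus have $b<m$, and one of them has $a\ge13m^2\ge2s+m$.

Both hypotheses of Proposition 4.4 hold with $w_0=s+m$. Hence $x^a\in H$ for some $a\ge s$, and $\gamma\in J$.

*Third part: the vertical segments.* Suppose that $G$ has dimension greater than $s$ on the segment $x=0$. Then some $g\in G$ satisfies $g(0,y)=y^b+O(y^{b+1})$ with $b\ge s$. For irrational $\gamma<1/b$, the space $\operatorname{in}_\gamma G$ is spanned by monomials and contains $y^b$, hence $y^s$. It also contains $x^s$, contrary to (8).

So this dimension is at most $s$. Since the ranks are maximal at the origin, $G$ has dimension at most $s$ on every vertical segment of the rectangle.

We now build a triangular system. As long as this is possible, take $g_i\ne0$ in $G$ vanishing on the segments already chosen. Choose a segment on which $g_i$ is not identically zero, and a nonzero relation $\rho_i$ carried by $n+1$ points of this segment where $g_i\ne0$. Each segment imposes at most $s$ conditions, so there are at least $n/s>3m$ steps. This contradicts $\delta(G)=m-1$. ∎

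Together with § 2.3, the theorem shows that the least depth of an $n$-dimensional analytic space on a planar domain lies between $(n/19)^{1/3}-1$ and $\lceil\sqrt n\,\rceil$. By Lemma 1.3(c) and § 1.4, each such space admits a discrete approximation problem on which the algorithm must end with at least $(n/19)^{1/3}-1$ nested sub-problems.
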